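# The Speed of the Projection Algorithm on Two-Way Streets

Claude

*Autonomous unpublished manuscript*

*We study the projection algorithm of Dafermos, with a fixed diagonal matrix and a fixed step, on networks of one-way and two-way streets. The cost on a link may depend, nonlinearly and asymmetrically, on the load in the opposite direction, and is nondecreasing in that load. The costs are continuously differentiable and strongly monotone with modulus α on a box containing the feasible loads, and the slope of each cost in its own load is at most L. With κ = L/α, the classical estimate calls for a step of order α/L² and for κ² log(1/ε) iterations to reduce the error by a factor ε. We prove that every step below an absolute constant times 1/L gives linear convergence. For κ ≥ 4, ε ≤ 1/2 and the best fixed step, the worst-case number of iterations over all such networks has the exact order κ log(κ/ε). The term κ log κ is caused by a transient in which the error can grow by a power of κ. If three links may interact, the classical order cannot be improved.*

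## THE MODEL

Consider a transportation network with fixed travel demands. Its feasible link load patterns form a compact convex set $K\subset R^n$. If $c(f)$ is the vector of link costs, a pattern $\bar f\in K$ is an equilibrium when [10]

$$c(\bar f)\cdot(f-\bar f)\ge0\qquad\text{for all } f\in K. \tag{1}$$

The algorithm of DAFERMOS [2] uses a symmetric positive definite matrix $G$ and a step $\rho>0$. It takes for $f^k$ the equilibrium under the costs $Gf+\rho c(f^{k-1})-Gf^{k-1}$. We take $G$ diagonal, so that each iteration is a standard assignment problem. After the loads and costs on each link are rescaled, $G$ becomes the identity, and the algorithm reads

$$f^k=P_K\big(f^{k-1}-\rho c(f^{k-1})\big),\qquad f^0\in K, \tag{2}$$

where $P_K$ is the Euclidean projection. All assumptions below refer to these units.

The first motivating example in [2], and the only one computed there, is two-way traffic. We accordingly divide the links into *streets*, each consisting of one link or of two opposite links. The cost on a link depends only on the loads on its street. We assume that $c$ is continuously differentiable on a box $\prod_a[0,D_a]\supset K$, with $D_a>0$, and that throughout this box

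$$\partial c_a/\partial f_b\ge0\quad(b\text{ opposite to }a),\qquad \partial c_a/\partial f_a\le L, \tag{3}$$

$$z\cdot[\partial c/\partial f]\,z\ge\alpha|z|^2\qquad\text{for all } z\in R^n, \tag{4}$$

where $\alpha>0$. We call this a *street network* and put $\kappa=L/\alpha$. By (4), the two cross derivatives on a street add up to at most $2L$, so $c$ has Lipschitz constant at most $3L$. The equilibrium exists and is unique [2].

Dafermos proves that (2) is a contraction for $\rho$ of order $\alpha/L^2$. This gives an error $\varepsilon|f^0-\bar f|$ after $O(\kappa^2\log(1/\varepsilon))$ iterations. She notes that the eigenvalues needed to choose $\rho$ are hard to estimate, and that the algorithm does much better on her example than the bound predicts. She also points out the sign condition in (3), but her convergence proof does not use it. We ask what this sign is worth: *how fast is the algorithm on two-way streets?*

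Later convergence theorems rest on norm conditions that limit the interaction [3, 9], or on cocoercivity, also called strong f-monotonicity [6, 8]. Cocoercivity gives no improvement here. The constant Jacobian

$$\begin{pmatrix}L&0\\2(L-\alpha)&L\end{pmatrix}$$

satisfies (3) and (4), and the direction $(1,-1)$ shows that its cocoercivity constant is at most $2\alpha/L^2$. To our knowledge, $\kappa^2\log(1/\varepsilon)$ has remained the best bound for (2) on street networks. Other algorithms, such as the extragradient method, attain $\kappa\log(1/\varepsilon)$ for general strongly monotone costs [11], and there are related schemes that use a previous iterate instead of a second projection [7]. Our subject is the unmodified algorithm.

We prove that, on street networks, (2) converges whenever $\rho L$ is below an absolute constant (Theorem 1). The step therefore need not depend on $\alpha$ or on the size of the network. For $\kappa\ge4$, $\varepsilon\le1/2$ and the best fixed step, the worst-case number of iterations has the exact order

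$$\kappa\log(\kappa/\varepsilon)$$

(Theorem 3). The $\kappa$ inside the logarithm cannot be removed, because on a large ring of streets the iterates can first move far away from the equilibrium (Theorem 2).

In view of this, the convergence proof cannot be a contraction argument in the Euclidean norm. We compare the sequence of iterates with its own translates in time, an idea that goes back to ZAMES AND FALB [12] and was brought into the analysis of algorithms in [5]. The averaged monotonicity inequality (6) is familiar from the theory of enlargements of monotone operators [1]. Measuring how far a curve is from a line at every scale is in the spirit of JONES [4].

Throughout, $C$ denotes absolute constants, whose values may change from line to line. We do not try to optimize them.

## TWO PROPERTIES OF STREET COSTS

Our first lemma concerns a set of load pairs on which the monotonicity inequality is nearly an equality. On such a set, the cost on a link is nearly an affine function of that link's own load.

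**LEMMA 1.** *Let $u_1,\dots,u_r$ be loads on one street, lying in the box, and let $F$ be the cost function of the street. Put $\Gamma_{ij}=(F(u_i)-F(u_j))\cdot(u_i-u_j)$. Let $\xi_i$ and $\phi_i$ be the load and the cost on one fixed link of the street at $u_i$. If $\sum_i\sigma_i=0$, then*

$$\Big|\sum_i\sigma_i\phi_i\Big|\le L\Big|\sum_i\sigma_i\xi_i\Big|+2\Big(L\sum_{i,j}|\sigma_i||\sigma_j|\Gamma_{ij}\Big)^{1/2}. \tag{5}$$

*Proof.* A one-way street may be given a fictitious opposite link with load zero and cost of slope $L$. Write $F=(\phi,\psi)$, the first coordinate being the chosen link. By Appendix I we may assume that $F$ is monotone on all of $R^2$, that $\phi$ and $\psi$ are nondecreasing in both variables, and that $\phi$ has slope at most $L$ in the first.

By homogeneity, let $\sigma=\mu-\mu'$, where $\mu,\mu'$ are probability vectors with disjoint supports. Let $(x,y)$ and $(\bar\phi,\bar\psi)$ be the $\mu$-means of the $u_i$ and of the $F(u_i)$, and put $\epsilon=\frac12\sum\mu_i\mu_j\Gamma_{ij}$. Primes denote the same quantities for $\mu'$. Averaging the monotonicity inequality between a point $p\in R^2$ and the $u_i$ gives

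$$\big(F(p)-(\bar\phi,\bar\psi)\big)\cdot\big(p-(x,y)\big)\ge-\epsilon, \tag{6}$$

and likewise for $\mu'$. If $\Sigma$ is the double sum in (5), expansion gives

$$\tfrac12\Sigma=2(\epsilon+\epsilon')+(\bar\phi-\bar\phi')(x-x')+(\bar\psi-\bar\psi')(y-y'). \tag{7}$$

Also $\epsilon+\epsilon'\le\Sigma/2$, since every $\Gamma_{ij}$ is nonnegative. By symmetry it suffices to bound $\bar\phi-\bar\phi'$ from above.

Suppose $y\le y'$. For $h>0$, use (6) for $\mu$ at $(x+h,y)$ and for $\mu'$ at $(x'-h,y')$. This gives

$$\bar\phi-\bar\phi'\le\phi(x+h,y)-\phi(x'-h,y')+\frac{\epsilon+\epsilon'}h\le L|x-x'|+2Lh+\frac{\Sigma}{2h}.$$

Minimizing over $h$ yields (5).

Suppose $y>y'$. Put $d=(y-y')/2$. For $\tau>0$ let $h=\tau-(x-x')/2$, and set

$$p=(x+h,\,y-d),\qquad p'=(x'-h,\,y'+d).$$

Then $p-p'=(2\tau,0)$, so that $\psi(p)\ge\psi(p')$ and $0\le\phi(p)-\phi(p')\le2L\tau$. Add (6) for $\mu$ at $p$ to (6) for $\mu'$ at $p'$. The result is

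$$h(\bar\phi-\bar\phi')\le2L\tau\max(h,0)+d(\bar\psi-\bar\psi')+\epsilon+\epsilon'.$$

Eliminating $\bar\psi-\bar\psi'$ by (7), we obtain $\tau(\bar\phi-\bar\phi')\le2L\tau\max(h,0)+\Sigma/4$. Hence

$$\bar\phi-\bar\phi'\le L|x-x'|+2L\tau+\frac{\Sigma}{4\tau},$$

and minimizing over $\tau$ again yields (5). ∎

The inequality $\psi(p)\ge\psi(p')$ is the key use of the sign of the interaction.

Next, let $(x_k)_{k\in Z}$ be any sequence in $K$. Write $c_k=c(x_k)$ and $v_k=x_{k+1}-x_k$, and define

$$\Gamma(i,j)=(c_i-c_j)\cdot(x_i-x_j),\qquad W(i,j)=\tfrac12(c_i+c_j)\cdot(x_j-x_i),$$

$$t_\ell(k)=W(k-\ell,k)+W(k,k+\ell)-W(k-\ell,k+\ell).$$

Thus $t_\ell(k)$ is the trapezoidal approximation to the integral of $c\cdot df$ around a triangle. For symmetric costs that integral would vanish.

Fix a power of two $T$ and an integer $N$, and use the weights $\omega_k=e^{-|k-N|/T}$. They satisfy $|\omega_{k+1}-\omega_k|\le2\omega_k/T$. A shift of the index by a bounded multiple of $T$ changes them by a bounded factor, and we use this without comment. Put

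$$X_m^2=\sum_k\omega_k|x_{k+m}-x_k|^2,\qquad V_m^2=\sum_k\omega_k|v_{k+m}-v_k|^2,$$

$$g(m)=\sum_k\omega_k\Gamma(k,k+m),\qquad \mathcal G=\max_{1\le m\le2T}m^{-1/2}g(m).$$

These quantities are finite, and $\alpha X_m^2\le g(m)$ by (4).

**LEMMA 2.** *Let $\ell\le T$ be a power of two, and let $\theta$ be a convex combination of translates $(\omega_{k+d})_k$ with $|d|\le T$. Then*

$$\frac1\ell\Big|\sum_k\theta_kt_\ell(k)\Big|\le CV_\ell\big(L\,\ell^{1/2}\mathcal G\big)^{1/2}+\frac{CL}{T}X_\ell^2. \tag{8}$$

*Proof.* Fix a link and a residue class modulo $\ell$, and renumber that class consecutively. Let $\xi_k$ and $\phi_k$ be the load and the cost on the link, and let $\Gamma_{ij}$ refer to its street. Put

$$p_k=\xi_{k+1}-\xi_k,\qquad q_k=\phi_{k+1}-\phi_k,\qquad \eta=\ell/T.$$

In the new numbering, consecutive weights $\theta_k$ differ by a factor of at most $e^\eta$.

The link contributes to $t_\ell$ the amount

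$$\tfrac12(q_{k-1}p_k-q_kp_{k-1})=\int_{p_{k-1}}^{p_k}q_k(\lambda)\,d\lambda-\tfrac12(q_kp_k-q_{k-1}p_{k-1}). \tag{9}$$

Here $q_k(\lambda)$ is the linear interpolant with values $q_{k-1}$ at $p_{k-1}$ and $q_k$ at $p_k$, and the integral is zero if $p_{k-1}=p_k$. Sum the last term by parts against $\theta$. Over all links and classes it contributes at most $C\eta LX_\ell^2$.

To treat the integrals, set

$$\pi_d=(1+|d|)^{-2},\qquad H_k=\sum_{|d|,|d'|\le1/\eta}\pi_d\pi_{d'}\,\Gamma_{k+d,k+d'}.$$

For a finitely supported sequence $\sigma$, write $\sigma[\xi]=\sum\sigma_k\xi_k$. Let $\mathbf 1_k$ be the unit mass at $k$.

If $\lambda$ lies between $p_{k-1}$ and $p_k$, some convex combination $\sigma^k$ of $\mathbf 1_k-\mathbf 1_{k-1}$ and $\mathbf 1_{k+1}-\mathbf 1_k$ satisfies $\sigma^k[\xi]=\lambda$ and $\sigma^k[\phi]=q_k(\lambda)$. Lemma 1 therefore gives

$$|q_k(\lambda)|\le L|\lambda|+C(LH_k)^{1/2}. \tag{10}$$

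Fix $\lambda>0$, different from every $p_k$. The indices with $p_k>\lambda$ form runs, which are finite because $\xi$ is bounded. Consider a maximal run $i,\dots,j-1$, of length $r=j-i$. It contributes

$$\theta_iq_i(\lambda)-\theta_jq_j(\lambda)$$

to the weighted sum of the integrands in (9). We claim that

$$|\theta_iq_i(\lambda)-\theta_jq_j(\lambda)|\le C\theta_i(LH_i)^{1/2}+C\theta_j(LH_j)^{1/2}+CL\lambda\eta\sum_{k=i}^{j-1}\theta_k. \tag{11}$$

If $r>1/\eta$, then $\theta_i+\theta_j\le C\eta\sum_{k=i}^{j-1}\theta_k$, and (11) follows from (10).

If $r\le1/\eta$, let $\nu$ be the uniform distribution on $i,\dots,j$. Every increment of $\xi$ in the run exceeds $\lambda$, so both $(\nu-\mathbf 1_i)[\xi]$ and $(\mathbf 1_j-\nu)[\xi]$ are at least $r\lambda/2$. We may thus choose $b,b'\in(0,2/r]$ such that

$$\tau=b(\nu-\mathbf 1_i),\qquad \tau'=b'(\mathbf 1_j-\nu)$$

satisfy $\tau[\xi]=\tau'[\xi]=\lambda$. We apply Lemma 1 to three sequences, each of which has sum zero and annihilates $\xi$.

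* The entry of $\sigma^i-\tau$ at $k$ is at most $C\pi_{k-i}$ in absolute value. Its double sum in (5) is therefore at most $CH_i$.
* In the same way, the double sum for $\tau'-\sigma^j$ is at most $CH_j$.
* The entries of $\tau-\tau'$ are at most $C/r$ in absolute value at $i$ and $j$, and at most $C/r^2$ between them. A pair of distinct indices containing $i$ or $j$ thus has weight at most $C/r^2$, and any other pair has weight at most $C/r^4$. The double sum is at most $C(H_i+H_j)$.

Adding the three estimates gives

$$|q_i(\lambda)-q_j(\lambda)|\le C(LH_i)^{1/2}+C(LH_j)^{1/2}.$$

In the present case $\theta_i$ and $\theta_j$ are comparable, and $|\theta_i-\theta_j|\le C\eta\sum_{k=i}^{j-1}\theta_k$. Together with (10), this proves (11).

Negative $\lambda$ are treated by changing the signs of $\xi$ and $\phi$, which preserves (5). Now sum (11) over the runs and integrate over $\lambda$. An index $k$ begins or ends a run only when $\lambda$ lies between $p_{k-1}$ and $p_k$. Hence

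$$\Big|\sum_k\theta_k\int_{p_{k-1}}^{p_k}q_k(\lambda)\,d\lambda\Big|\le C\sum_k\theta_k|p_k-p_{k-1}|(LH_k)^{1/2}+CL\eta\sum_k\theta_kp_k^2. \tag{12}$$

Finally, sum over links and classes, and return to the original numbering. Since

$$x_{k+\ell}-2x_k+x_{k-\ell}=\sum_{i=0}^{\ell-1}(v_{k+i}-v_{k+i-\ell}),$$

the total of the terms $\theta_k|p_k-p_{k-1}|^2$ is at most $C\ell^2V_\ell^2$. Each street is counted at most twice, so the total of the terms $\theta_kH_k$ is at most

$$C\sum_{|d|,|d'|\le T/\ell}\pi_d\pi_{d'}\,g(|d-d'|\ell)\le C\ell^{1/2}\mathcal G\sum_{d,d'}\pi_d\pi_{d'}|d-d'|^{1/2}\le C\ell^{1/2}\mathcal G.$$

Apply Schwarz's inequality to (12) and divide by $\ell$ to obtain (8). ∎

## CONVERGENCE OF THE ALGORITHM

For the iterates of (2), the quantities $V_m$ and $g(m)$ can in turn be bounded by the triangle sums. Lemma 2 then closes the estimate.

**THEOREM 1.** *There are absolute constants $\delta>0$ and $C$ with the following property. On every street network, for every $f^0\in K$ and every step with $0<\rho L\le\delta^2$, the iterates (2) satisfy*

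$$|f^k-\bar f|\le\frac{C}{(\rho\alpha)^2}\,e^{-\delta\rho\alpha k/4}\,|f^0-\bar f|,\qquad k\ge1. \tag{13}$$

*Proof.* We regard the iteration as resting at equilibrium until it receives a single impulse. Put

$$x_k=\bar f,\qquad y_k=-\rho c(\bar f)\qquad(k\le0),$$

$$x_k=f^k,\qquad y_k=f^{k-1}-\rho c(f^{k-1})-f^k\qquad(k\ge1).$$

By (1) and the defining property of the projection, for all $j$ and $k$,

$$y_k\cdot(x_j-x_k)\le0,\qquad v_k+\rho c_k+y_{k+1}=e_k. \tag{14}$$

Here $e_k=0$ for $k\ne0$, while $e_0=f^0-\bar f-\rho(c(f^0)-c(\bar f))$. In particular,

$$S(k,j)=(y_k-y_j)\cdot(x_k-x_j)\ge0.$$

Let $\delta\le1$ be a constant to be chosen at the end; until then the constants $C$ do not depend on it. Note that $|e_0|\le4|f^0-\bar f|$. Let $T$ be the least power of two with $T\ge1/(\delta\rho\alpha)$, and fix $N\ge1$. In the notation of the preceding section, put

$$\mathcal M=\max_{1\le m\le2T}m^{-1/2}V_m^2+\rho\mathcal G,\qquad \mathcal R=\frac{\omega_0|e_0|^2}{\delta\rho\alpha},\qquad \mathcal E=\delta\mathcal M+\mathcal R.$$

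Our aim is to prove $\mathcal M\le C\mathcal E$.

For $m\le2T$ we have $X_m^2/T\le\delta\rho\alpha X_m^2\le\delta m^{1/2}\mathcal M$. Since $\rho L\le\delta^2$, Lemma 2 gives

$$\frac\rho\ell\Big|\sum_k\theta_kt_\ell(k)\Big|\le C\ell^{1/2}\mathcal E. \tag{15}$$

Let $j=k+m$, with $1\le m\le2T$. We call the expressions

$$|x_k-x_j|^2-|x_{k+1}-x_{j+1}|^2,\qquad (e_k-e_j)\cdot(x_k-x_j),\qquad (e_k-e_j)\cdot(x_{k+1}-x_{j+1})$$

*remainders*. When multiplied by $\omega_{k+d}$, with $|d|\le2T$, and summed over $k$, each gives at most $Cm^{1/2}\mathcal E$ in absolute value. For the first, summation by parts gives the bound $CX_m^2/T$. Each of the other sums has at most two nonzero terms, and is bounded by

$$C\omega_0^{1/2}|e_0|X_m\le C(\delta\rho\alpha X_m^2+\mathcal R).$$

Subtract the equations in (14) for $k$ and $j$, and multiply by $x_{k+1}-x_{j+1}$. We get

$$\begin{aligned}&S(k+1,j+1)+\tfrac12|v_k-v_j|^2+\rho(c_k-c_j)\cdot(x_{k+1}-x_{j+1})\\&\qquad=\tfrac12\big(|x_k-x_j|^2-|x_{k+1}-x_{j+1}|^2\big)+(e_k-e_j)\cdot(x_{k+1}-x_{j+1}).\end{aligned} \tag{16}$$

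The right side consists of remainders.

*Step 1: consecutive iterates.* Take $j=k+1$ and write $w_k=c_{k+1}-c_k$. The coefficient of $\rho$ in (16) is

$$w_k\cdot v_{k+1}=t_1(k+1)+\tfrac12\Gamma(k,k+1)+\tfrac12\Gamma(k+1,k+2)-\tfrac12(w_{k+1}-w_k)\cdot(v_{k+1}-v_k).$$

Lemma 1, applied to each link with $\sigma=(1,-2,1)$, shows that

$$\rho\sum_k\omega_k|w_{k+1}-w_k|\,|v_{k+1}-v_k|\le\rho LV_1^2+C\rho V_1(L\mathcal G)^{1/2}\le C\mathcal E.$$

Summing (16) with weights $\omega_k$ and using (15), we obtain

$$\sum_k\omega_kS(k,k+1)+V_1^2+\rho g(1)\le C\mathcal E. \tag{17}$$

*Step 2: the bound on $V_m$.* Since $c_k\cdot(x_j-x_k)=W(k,j)-\frac12\Gamma(k,j)$, the coefficient of $\rho$ in (16) equals

$$\begin{aligned}&W(k,k+1)+W(j,j+1)+W(k+1,j)-W(k,j+1)\\&\qquad+\tfrac12\big[\Gamma(k,j+1)+\Gamma(k+1,j)-\Gamma(k,k+1)-\Gamma(j,j+1)\big].\end{aligned} \tag{18}$$

Let $M$ be a power of two with $2\le M\le2T$. For an integer $z$, add (16) over the nested pairs

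$$(k,j)=(z-1-i,\;z+i),\qquad 0\le i<M/2.$$

The differences $j-k$ are the odd numbers less than $M$. The $W$ terms in (18) telescope to

$$\sum_{k=z-M/2}^{z+M/2-1}W(k,k+1)-W(z-M/2,\;z+M/2).$$

By repeated bisection of the interval, this equals

$$\sum_{\ell=1,2,4,\dots,M/2}\ \sum_{r=1}^{M/(2\ell)}t_\ell\big(z-M/2+(2r-1)\ell\big). \tag{19}$$

Now multiply by $\omega_z/M$ and sum over $z$. The part of (19) belonging to $\ell$ becomes $(2\ell)^{-1}\sum_k\theta_kt_\ell(k)$, where $\theta$ is an average of translates of $\omega$ by at most $T$. By (15), these terms contribute at most

$$C\mathcal E\sum_{\ell=1,2,4,\dots,M/2}\ell^{1/2}\le CM^{1/2}\mathcal E.$$

The two negative $\Gamma$ terms in (18) contribute at most $C\rho g(1)\le C\mathcal E$ in absolute value. Dropping $S$ and the two positive $\Gamma$ terms, we conclude that

$$\frac1M\sum_{m<M,\ m\text{ odd}}V_m^2\le CM^{1/2}\mathcal E.$$

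The triangle inequality gives $V_M\le C(V_m+V_{M-m})$. Squaring and averaging over odd $m<M$, we find $V_M^2\le CM^{1/2}\mathcal E$. By (17), this also holds for $M=1$.

For general $m\le2T$, the binary expansion of $m$ and the triangle inequality give $V_m\le C\sum V_M$, the sum being over the powers of two $M\le m$. Therefore

$$V_m^2\le Cm^{1/2}\mathcal E,\qquad 1\le m\le2T. \tag{20}$$

*Step 3: the bound on $g(m)$.* Two applications of the inequality in (14) give

$$y_{k+1}\cdot(x_j-x_k)\le y_{k+1}\cdot v_k\le S(k,k+1).$$

Subtract the equations in (14) once more, but this time multiply by $x_k-x_j$. The last inequality, and the same one with $j$ and $k$ exchanged, yield

$$\begin{aligned}\rho\Gamma(k,j)\le{}&S(k,k+1)+S(j,j+1)+\tfrac12|v_k-v_j|^2\\&+\tfrac12\big(|x_k-x_j|^2-|x_{k+1}-x_{j+1}|^2\big)+(e_k-e_j)\cdot(x_k-x_j).\end{aligned}$$

Put $j=k+m$ and sum with weights $\omega_k$. By (17) and (20), $\rho g(m)\le Cm^{1/2}\mathcal E$ for $1\le m\le2T$.

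*Step 4: conclusion.* We have shown that $\mathcal M\le C\delta\mathcal M+C\mathcal R$. Fix $\delta$ so that $C\delta\le1/2$. Since $\mathcal M$ is finite and $\omega_N=1$,

$$\rho\alpha|v_N|^2\le\rho g(1)\le\mathcal M\le C\mathcal R.$$

As $N\ge1$ was arbitrary and $\delta$ is now an absolute constant,

$$|f^{N+1}-f^N|\le\frac C{\rho\alpha}\,e^{-N/(2T)}\,|f^0-\bar f|\qquad\text{for all }N\ge1.$$

The iterates therefore converge. Their limit is a fixed point of (2), so it satisfies (1) and equals $\bar f$. Summing over $N\ge k$ and using $T<2/(\delta\rho\alpha)$ gives (13). ∎

The proof uses only the compactness and convexity of $K$. It therefore also covers link capacities and other convex side constraints.

## EXAMPLE

The factor $(\rho\alpha)^{-2}$ in (13) allows the error to grow before it decays. We now show that such growth does occur.

**THEOREM 2.** *Let $\kappa\ge4$, $0<\rho L<2$ and $k\ge1$. There are a street network with $k+1$ two-way streets and a feasible $f^0\ne\bar f$ such that*

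$$\frac{|f^k-\bar f|}{|f^0-\bar f|}\ge\frac34\,(1-\rho\alpha)^k\,\max\Big(1,\frac{\rho Lk}{16}\Big)^{\rho L/160}. \tag{21}$$

*Every origin-destination pair has just two paths, and every link cost is smooth, convex and nondecreasing.*

*Proof.* Index the origin-destination pairs by the integers $i$ modulo $k+1$. Pair $i$ has demand 2 and is joined by two links, $a_i$ and $b_i$. The links $a_{i-1}$ and $b_i$ form a street. One may picture a ring road on which a traveler entering at position $i$ must drive one block, in either direction, to an exit.

Write the loads on $a_i$ and $b_i$ as $1+s_i$ and $1-s_i$. Put

$$h=\rho L/16\le\tfrac18,\qquad \beta=2h(1-\rho\alpha)/\rho\le L/8.$$

On a street whose links $a$ and $b$ carry loads $1+x$ and $1+y$, let

$$c_a=c^0+(\alpha+\beta)x,\qquad c_b=c^0+\alpha y+\beta\max_{0\le t\le2}(2tx+t^2y), \tag{22}$$

where the constant $c^0$ is large enough to make the costs positive. These functions are convex, nondecreasing and Lipschitz. We shall smooth them at the end. Almost everywhere their Jacobian has the form

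$$\alpha I+\beta\begin{pmatrix}1&0\\2t&t^2\end{pmatrix},\qquad 0\le t\le2.$$

The last matrix has the quadratic form $(z_1+tz_2)^2$, and $\alpha+4\beta\le L$. Thus (3) and (4) hold almost everywhere. The equilibrium is $s=0$.

Suppose that all $s_i$ are positive and that the ratios $t_i=s_{i-1}/s_i$ are at most 2. The maximum in (22) for the link $b_i$ is then $s_{i-1}^2/s_i$. As long as no load reaches zero, one iteration replaces $s_i$ by

$$s_i'=s_i-\tfrac\rho2(c_{a_i}-c_{b_i})=(1-\rho\alpha)\,s_i\,\varphi(t_i),\qquad \varphi(t)=1-h+ht^2. \tag{23}$$

Both $\varphi(t)$ and $t/\varphi(t)$ increase on $[0,2]$. Hence the new ratios $t_i\varphi(t_{i-1})/\varphi(t_i)$ are again at most 2.

Start from $s_i^0=\zeta2^{-i}$ for $0\le i\le k$. If $\zeta>0$ is small enough, (23) is valid for the first $k$ iterations.

Let $q=2+h$. Appendix II shows that

$$\varphi(t)^q\ge1-2h+2ht^q\qquad(t\ge0). \tag{24}$$

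By (23) and (24), the numbers $w_i^j=\big(s_i^j/[\zeta(1-\rho\alpha)^j]\big)^q$ satisfy

$$w_i^{j+1}\ge(1-2h)w_i^j+2h\,w_{i-1}^j,\qquad w_0^0=1.$$

It follows that $w_i^k\ge p_i$, where $p$ is the binomial distribution with parameters $k$ and $2h$. Appendix II also gives $p_i\le\max(1,hk)^{-1/2}$. Consequently

$$\sum_i(w_i^k)^{2/q}\ge\sum_ip_i\,p_i^{-h/q}\ge\max(1,hk)^{h/(2q)}\ge\max(1,hk)^{h/5}.$$

Since $\sum_i(s_i^0)^2\le\frac43\zeta^2$, this proves (21) with $\sqrt3/2$ in place of $3/4$.

Finally, convolve (22) with a smooth probability density of small support. The new costs are smooth, convex and nondecreasing. They satisfy (3) and (4) everywhere, because these are convex conditions on the Jacobian. As the support shrinks, the costs converge uniformly. The first $k$ iterates therefore converge to those computed above, and by strong monotonicity so does the equilibrium. Thus (21) holds once the support is small enough. ∎

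Taking $k=\lceil1/(\rho\alpha)\rceil$ in (21), we see that the initial error can be multiplied by at least $\frac3{32}(\kappa/16)^{\rho L/160}$. For fixed $\rho L$, some power of $\kappa$ must therefore stand in front of the exponential in (13). We have not determined the best power. It affects the number of iterations only by a constant factor.

Let $I(\kappa,\varepsilon)$ be the least $k$ for which some fixed step, depending only on $\alpha$, $L$ and $\varepsilon$, guarantees $|f^k-\bar f|\le\varepsilon|f^0-\bar f|$ on every street network and for every feasible $f^0$.

**THEOREM 3.** *There is an absolute constant $C$ such that, for $\kappa\ge4$ and $0<\varepsilon\le1/2$,*

$$C^{-1}\kappa\log(\kappa/\varepsilon)\le I(\kappa,\varepsilon)\le C\kappa\log(\kappa/\varepsilon). \tag{25}$$

*Proof.* The upper bound follows from (13) with $\rho=\delta^2/L$.

For the lower bound, put $r=\rho L$. On two parallel one-way streets with costs $Lf_a$, an iteration multiplies a small error by $1-r$. We may therefore assume $r<2$.

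Then $\rho\alpha\le1/2$, so $1-\rho\alpha\ge e^{-2r/\kappa}$. If $k$ iterations suffice, (21) gives

$$\frac{2rk}\kappa\ge\log\frac3{4\varepsilon}+\frac r{160}\log\max\Big(1,\frac{rk}{16}\Big).$$

The first term on the right is at least $\frac12\log(1/\varepsilon)$. Hence $k\ge(\kappa/8)\log(1/\varepsilon)$, and also $rk\ge\kappa/6$. The second term then gives $k\ge(\kappa/320)\log(\kappa/96)$. These two bounds on $k$ imply the lower bound in (25). ∎

The restriction to two interacting links cannot be dropped. Join one origin-destination pair by three parallel links with costs

$$c_i=Lf_i+2\beta f_{i+1},\qquad \beta=L-\alpha>0,$$

the indices being taken modulo 3. All cross derivatives are nonnegative, the own slopes equal $L$, and (4) holds. On the plane $\sum z_i=0$ the Jacobian is normal, with eigenvalues $\alpha\pm\mathrm i\sqrt3\,\beta$. Near the equilibrium, each iteration therefore multiplies the error by

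$$\big[(1-\rho\alpha)^2+3\rho^2\beta^2\big]^{1/2}\ge\big[1+\alpha^2/(3\beta^2)\big]^{-1/2}.$$

For $\kappa\ge4$, every fixed step thus needs at least a constant times $\kappa^2\log(1/\varepsilon)$ iterations. The order of the estimate in [2] is correct for three interacting links, whereas for two it is replaced by (25).

## APPENDIX I

We extend the cost function $F=(\phi,\psi)$ of a street from its rectangle to the plane. Let $\Pi$ be the projection onto the rectangle, and put

$$\tilde F(u)=F(\Pi u)+L(u-\Pi u).$$

This function is continuous and piecewise continuously differentiable. Where both coordinates of $u=(x,y)$ are out of range, its Jacobian is $L$ times the identity. Where only $x$ is out of range, the Jacobian is

$$\begin{pmatrix}L&\phi_y\\0&\psi_y\end{pmatrix},$$

with the derivatives evaluated at $\Pi u$. By (3) and (4),

$$\phi_y^2\le(\phi_y+\psi_x)^2\le4\phi_x\psi_y\le4L\psi_y,$$

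so this matrix has a nonnegative quadratic form. The case in which only $y$ is out of range is symmetric. Hence $\tilde F$ is monotone, both of its components are nondecreasing in both variables, and its own slopes are at most $L$.

## APPENDIX II

To prove (24), put $z=t^2$ and $r=q/2=1+h/2$. Bernoulli's inequality gives

$$\varphi(t)^q=\big[1+2h(z-1)+h^2(z-1)^2\big]^r\ge1+2hr(z-1)+h^2(z-1)^2.$$

By concavity, $z^{h/2}\le1+\frac h2(z-1)$. Multiplying by $z$, we get

$$z^r\le1+r(z-1)+\tfrac h2(z-1)^2.$$

Therefore $1+2h(z^r-1)\le\varphi(t)^q$, which is (24).

For the binomial estimate, note that if $h\le1/8$ and $|\vartheta|\le\pi$, then

$$|1-2h+2he^{\mathrm i\vartheta}|^2=1-8h(1-2h)\sin^2(\vartheta/2)\le e^{-6h\vartheta^2/\pi^2}.$$

Fourier inversion now gives

$$p_i\le\frac1{2\pi}\int_{-\infty}^{\infty}e^{-3hk\vartheta^2/\pi^2}\,d\vartheta=\Big(\frac{\pi}{12hk}\Big)^{1/2}\le(hk)^{-1/2}.$$

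Together with $p_i\le1$, this is the bound used in Theorem 2.
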